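# Sharp thresholds for Byzantine-robust support recovery with unequal error budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ workers each hold $n$ observations from an $s$-sparse linear model in dimension $p$, and that a fixed fraction $\alpha<1/2$ of them, chosen independently of the data, is Byzantine. Exact support recovery then needs signals of order $n^{-1/2}$, however large $m$ is. We study how far this barrier falls when fewer than $k$ selection errors of one type and fewer than $\bar k$ of the other are allowed. Assume $ms^2\log^2p=O(n)$, $\log n=O(\log p)$, $2k\le s$ and $K=\min\{\bar k/k,\sqrt{m/(k\log p)}\}\to\infty$. We identify the threshold $\kappa\log\frac1{1-\alpha}\big/\sqrt{2nk\log K}$, where $\kappa$ is an explicit noise scale. Above it, a one-round method succeeds for sub-Gaussian designs with unknown covariance and for regular, possibly non-smooth, losses. It runs in polynomial time when $k=1$. Below it, no protocol succeeds for Gaussian designs with noise matched to the square, Huber or absolute deviation loss, provided $\bar k$ is suitably small relative to the number of coordinates on which that type of error can occur.

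**Keywords** Byzantine robustness · *M*-estimation · Support recovery · Lower bounds

## 1 Introduction

Distributed learning systems divide their data among worker machines and let a master machine combine the reports. Faulty or hostile workers may report anything, and such workers are called Byzantine (Lamport et al. 1982). Robust aggregation limits their influence, but it leaves an error that does not vanish as machines are added (Yin et al. 2018). This paper studies what that error means for variable selection.

We work in the setting of Tu et al. (2023). A trusted master $\mathcal H_0$ and workers $\mathcal H_1,\dots,\mathcal H_m$ each hold $n$ independent observations from

$$Y=X^{\mathrm T}\beta^*+\epsilon, \tag{1}$$

where $\epsilon$ is independent of $X\in\mathbb R^p$ and $\Sigma=\mathbb EXX^{\mathrm T}$. The vector $\beta^*$ has support $S$ and minimizes $\mathbb E\mathcal L(Y-X^{\mathrm T}\beta)$ for a convex loss $\mathcal L$. An *attack* chooses a set $\mathcal B$ of at most $\alpha m$ workers independently of the data. Their messages may depend on $\beta^*$ and on all the data. Throughout, $\alpha\in(0,1/2)$ is fixed.

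Under an irrepresentable condition, Tu et al. (2023) proved that their SLARD method recovers $S$ exactly when

$$\min_{l\in S}|\beta_l^*|\ge C\|\Sigma_{S\times S}^{-1}\|_\infty\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{\log n}{mn}}\Big). \tag{2}$$

The term $\alpha/\sqrt n$ is necessary for exact recovery, by the two-point argument of Chen et al. (2018). That argument concerns a single coordinate. It does not say how many coordinates an attacker can keep in doubt at once. This question underlies the false positive and false negative counts by which Tu et al. evaluate their method.

To formulate it, let

$$\Theta(\mu)=\{\beta:\ |\mathrm{supp}(\beta)|\le s,\ |\beta_l|\ge\mu\text{ for all }l\in\mathrm{supp}(\beta)\}.$$

Given integer budgets $a,b\ge1$, we say that $\widehat S$ *succeeds* if $|\widehat S\setminus S|<a$ and $|S\setminus\widehat S|<b$. Put $k=\min(a,b)$, $\bar k=\max(a,b)$ and

$$c_\alpha=\log\frac1{1-\alpha},\qquad K=\min\Big\{\frac{\bar k}{k},\sqrt{\frac{m}{k\log p}}\Big\},\qquad \mu^*=\frac{\kappa\,c_\alpha}{\sqrt{2nk\log K}}, \tag{3}$$

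where $\kappa$ is the noise scale defined in Sect. 3.1. We assume $K\to\infty$, $2k\le s$, $ms^2\log^2p=O(n)$ and $\log n=O(\log p)$, and prove two results.

- **Upper bound.** If $\mu\ge(1+\varepsilon)\mu^*$, one round with one $p$-vector per worker suffices. This holds for sub-Gaussian designs, regular losses and standard initial estimates, with no irrepresentable condition. For $k=1$ the method runs in polynomial time.
- **Lower bound.** If $\mu\le(1-\varepsilon)\mu^*$, every protocol fails with probability at least $2/5$ in the worst case. This holds for Gaussian design and noise density proportional to $e^{-\mathcal L}$, for the square, Huber and absolute deviation losses. Let $d=p$ if $a>b$ and $d=s$ if $a<b$. We require either that $\bar k=o(d)$ and $\bar k^2\log p\le km$, or that $\bar k\le d^{1/2-c}$ and $\log p=O(\log d)$.

Since $\mu^*=o(n^{-1/2})$ even for $k=1$, the barrier in (2) can be broken while one type of error is still excluded completely. The gain is logarithmic in the larger budget. In the range covered by the lower bound, it stops when $\bar k/k$ reaches $\sqrt{m/(k\log p)}$.

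Other work on Byzantine-robust sparse learning includes Bao et al. (2022), Wang et al. (2026) and Wu et al. (2026). The last two treat further losses and missing covariates, and their guarantees keep a term of order at least $\alpha/\sqrt n$. For clean data, selection errors are well understood (Butucea et al. 2018; Song and Cheng 2018; Abraham et al. 2024). Ndaoud and Tsybakov (2020) also give a median-of-means selector for exact recovery. We know of no earlier threshold that describes how false positives trade against false negatives under Byzantine failure.

We use several existing ideas. Contamination can add mass to a region but can remove only a fixed fraction of the mass already there. Luo and Gao (2024) exploit this for one-dimensional confidence intervals with an unknown contamination level, and one of our attacks adapts their truncation. Another is a many-hypothesis form of the construction of Chen et al. (2018). Our messages combine the pseudo-response of Tu et al. (2023) with the debiasing of Javanmard and Montanari (2014). The main new ingredients are a ballot in which hypotheses about different coordinates compete for the same Byzantine votes, and a decoy attack showing that the size of this ballot cannot be improved.

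### 1.1 Paper organization and notations

Section 2 describes the method. Section 3 states the upper and lower bounds, and Sect. 4 concludes. The proofs are in the Appendix.

We write $|v|_1,|v|_2,|v|_\infty$ for the usual vector norms and $|A|_{\max}$ for the largest absolute entry of a matrix. The indicator vector of a set $T$ is $\mathbf 1_T$, and $\mathbb I(\cdot)$ is the indicator of an event. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put $\psi=\mathcal L'$ for a subgradient of the loss. Constants $c,C$ do not depend on $m,n,p,s,a,b$.

## 2 Proposed methods

The workers first send estimates whose errors are nearly isotropic on small sets of coordinates. The master then uses this symmetry to eliminate wrong sign patterns.

### 2.1 Messages with isotropic errors

Let $h(x)=\mathbb E\psi(\epsilon+x)$, $H=h'(0)$ and $\sigma^2=\operatorname{Var}\psi(\epsilon)$. Let $\rho>0$ be a known lower bound on the eigenvalues of $\Sigma$. The master computes estimates $\widehat\beta^{(0)},\widehat H,\widehat\sigma$ from its own data and broadcasts them.

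Put $\gamma=C_0\sqrt{\log p/n}$. Using only its design matrix $\mathbf X$, worker $j$ finds $A\in\mathbb R^{n\times p}$, with rows $A_i^{\mathrm T}$, and a symmetric matrix $\Gamma$ such that

$$|A^{\mathrm T}\mathbf X/n-I|_{\max}\le\gamma,\quad |A|_{\max}\le\sqrt n\,\gamma,\quad |\Gamma-\rho^{-1}I|_{\max}\le\gamma,\quad \Gamma\succeq A^{\mathrm T}A/n. \tag{4}$$

This is a semidefinite feasibility problem. If it is infeasible, the worker sends zero. Otherwise it draws $\zeta_j\sim\mathcal N(0,\Gamma-A^{\mathrm T}A/n)$ and sends

$$Z_j=\widehat\beta^{(0)}+\frac1{n\widehat H}\sum_{i\in\mathcal H_j}A_i\,\psi(Y_i-X_i^{\mathrm T}\widehat\beta^{(0)})+\frac{\widehat\sigma}{\widehat H\sqrt n}\,\zeta_j. \tag{5}$$

The first two terms form a debiased estimator for the pseudo-response. The third makes the covariance entrywise close to a multiple of the identity, although $\Sigma$ is unknown.

### 2.2 Elimination by ballot

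A *claim* specifies signs $\varsigma_l\in\{-1,0,1\}$ on a set $F$ of $k$ coordinates. We identify it with the closed convex set

$$\{x\in\mathbb R^p:\ \text{for all }l\in F,\ x_l=0\text{ if }\varsigma_l=0\text{ and }\varsigma_lx_l\ge\mu\text{ if }\varsigma_l\ne0\}.$$

It is *true* if it contains $\beta^*$. Let $J=\lfloor K/\log^4K\rfloor$. Given $2J$ claims on disjoint sets with union $U$, the master holds a *ballot* as follows.

1. Compute a robust mean $\widetilde\beta$ of the messages restricted to $U$, using Fact 1 in Appendix A. Set $\widetilde\beta=0$ outside $U$.
2. Keep the $J$ claims farthest from $\widetilde\beta$. If one of them is at distance less than $(1-1/\log J)\mu\sqrt k$, declare the ballot void.
3. Let $u_q$ be the unit vector pointing from $\widetilde\beta$ to its projection on the $q$-th kept claim. Count $Z_j$ as one vote for an index $q$ maximizing $u_q^{\mathrm T}(Z_j-\widetilde\beta)$.
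4. Eliminate a kept claim with the fewest votes.

**Algorithm 1** Support recovery by ballot

> **Input:** The local data, the budgets $a,b$, and $\mu,\alpha,\rho$.
>
> 1. The master broadcasts $\widehat\beta^{(0)},\widehat H,\widehat\sigma$, and the workers return (5).
> 2. The master holds a ballot for every family of $2J$ claims on disjoint sets.
> 3. It finds $\widehat\varsigma\in\{-1,0,1\}^p$ and a set $E$ with $|E|<2Jk$ such that every claim on coordinates outside $E$ that disagrees with $\widehat\varsigma$ in all $k$ places has been eliminated.
>
> **Output:** $\widehat S=\mathrm{supp}(\widehat\varsigma)\setminus E$ if $a<b$, and $\widehat S=\mathrm{supp}(\widehat\varsigma)\cup E$ if $a>b$.

**Remark 1** The form of (3) can be read from the ballot. A lead of $\nu$ standard deviations multiplies the chance of being the largest of $J$ normal variables by about $e^{\nu\sqrt{2\log J}}$. A true claim therefore receives about $(1-\alpha)e^{\nu\sqrt{2\log J}}m/J$ votes from the normal workers alone. When $\nu\sqrt{2\log J}>c_\alpha$ this exceeds the average $m/J$, so the claim cannot come last.

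**Remark 2** For $k=1$, Steps 2 and 3 are replaced by a loop. While there are $2J$ coordinates that each have at least two surviving claims, compute $\widetilde\beta$ on them. For each of these coordinates, enter the surviving claim farthest from $\widetilde\beta$, and hold the ballot. At the end, $E$ consists of the coordinates with several surviving claims, and $\widehat\varsigma$ is the surviving sign elsewhere.

## 3 Theoretical properties

### 3.1 Upper bound

**Assumption A** *For all unit vectors $u$, $\mathbb E\exp\{c(u^{\mathrm T}X)^2\}\le C$. Moreover, $\Sigma\succeq\rho I$ for a constant $\rho>0$.*

**Assumption B** *The numbers $H$ and $\sigma$ are positive constants. For all $x$,*

$$|h(x)-Hx|\le Cx^2,\qquad|\operatorname{Var}\psi(\epsilon+x)-\sigma^2|\le C|x|,$$

*and $\psi(\epsilon+x)-h(x)$ has sub-Gaussian norm at most $C$.*

**Assumption C** *Let $r_n=\sqrt{s\log p/n}$. The initial estimates use only the master's data and satisfy, uniformly in $\beta^*$,*

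$$|\widehat\beta^{(0)}-\beta^*|_2+s^{-1/2}|\widehat\beta^{(0)}-\beta^*|_1+|\widehat\sigma-\sigma|=O_{\mathbb P}(r_n),\qquad|\widehat H-H|=O_{\mathbb P}(n^{-1/4}).$$

**Assumption D** *We have $ms^2\log^2p=O(n)$, $\log n=O(\log p)$, $2k\le s$ and $K\to\infty$.*

Assumption B holds for the square loss with centered sub-Gaussian noise. For the Huber and absolute deviation losses, it holds when $h(0)=0$, $H>0$ and the noise has a bounded Lipschitz density. In particular, Cauchy noise is allowed. Appendix A.3 gives estimates satisfying Assumption C for these three losses. The first condition in Assumption D follows from the rate conditions that Tu et al. (2023) impose for non-smooth losses. The noise scale in (3) is

$$\kappa=\frac{\sigma}{H\sqrt\rho}.$$

**Theorem 1** *Suppose Assumptions A–D hold and $C_0$ is sufficiently large. Fix $\varepsilon>0$ and let $\mu\ge(1+\varepsilon)\mu^*$. With probability tending to one, uniformly over $\beta^*\in\Theta(\mu)$ and all attacks, the following hold.*

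1. *The pair $(\widehat\varsigma,E)$ exists, and $\widehat\varsigma$ differs from $\operatorname{sign}(\beta^*)$ at fewer than $k$ coordinates outside $E$.*
2. *The output $\widehat S$ succeeds.*
3. *If $k=1$, the loop in Remark 2 has the same guarantees and uses at most $2p$ ballots, so the method runs in polynomial time.*

For $k=1$, the master thus names fewer than $\bar k$ undecided coordinates and gets every other sign right. The budget $\bar k$ may grow arbitrarily slowly, whatever the sizes of $s$ and $p$.

### 3.2 Lower bounds

A *protocol* may be randomized and may use unlimited communication, rounds and computation. Let $\mathcal L$ be $x^2/2$, the Huber loss or $|x|$, and consider

$$X\sim\mathcal N(0,\rho I),\qquad \epsilon\text{ has density proportional to }e^{-\mathcal L}. \tag{6}$$

This model satisfies Assumptions A and B and the irrepresentable condition. Integration by parts gives $H=\sigma^2$, so $\kappa=1/(\sigma\sqrt\rho)$. Recall that $d=p$ if $a>b$ and $d=s$ if $a<b$.

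**Theorem 2** *Consider model (6) under Assumption D, and fix $\varepsilon\in(0,1)$ and $c\in(0,1/2)$. Suppose one of the following holds.*

- *(i) $\mu\le(1-\varepsilon)\mu^*$, $\bar k=o(d)$ and $\bar k^2\log p\le km$.*
- *(ii) $\mu\le(1-\varepsilon)\mu^*$, $\bar k\le d^{1/2-c}$ and $\log p=O(\log d)$.*
- *(iii) $\mu\le(1-\varepsilon)\mu^*/\sqrt2$, $a<b$, $b=o(s)$ and $b\le p^{1/2-c}$.*

*Then, for all large $n$, every protocol fails with probability at least $2/5$ for some $\beta^*\in\Theta(\mu)$ and some attack.*

Cases (i) and (ii) match Theorem 1, including the constant. Case (iii) allows many more false negatives and matches within a factor $\sqrt2$.

Case (ii) explains the square root in $K$. The normal workers with the strongest evidence for the truth cannot be silenced. The attacker instead finds decoy coordinates on which those same workers happen to be extreme, and makes Byzantine workers extreme there as well. The informative workers then look Byzantine.

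The two theorems determine how many false positives are needed to retain every signal.

**Corollary 1** *Consider model (6) with $b=1$, $s\ge2$, $m\le p$, $ms^2\log^2p=O(n)$, $\log n=O(\log p)$ and $M=m/\log p\to\infty$. Write $\mu=\kappa c_\alpha/\sqrt{2n\log x}$ with $x\to\infty$, and fix $c\in(0,1/2)$.*

1. *If $x\le M^{1/2-c}$, success with probability tending to one is possible in polynomial time for $a=\lceil x^{1+c}\rceil$, and is impossible for $a=\lceil x^{1-c}\rceil$.*
2. *If $x\ge M^{1/2+c}$, it is impossible even for $a=\lfloor p^{1/2-c}\rfloor$.*

This follows by substituting the three budgets in (3). As the signal weakens, the necessary number of false positives grows like $\exp\{(1+o(1))\kappa^2c_\alpha^2/(2n\mu^2)\}$ until it reaches about $\sqrt M$. It then jumps to nearly $\sqrt p$ or more.

**Remark 3** The logarithmic gain requires that $\mathcal B$ be independent of the data. Suppose instead that the attacker picks $\mathcal B$ after seeing the data, that $\bar k=o(d)$, and that $\mu\le c\alpha/\sqrt{nk}$ for a small $c$. In the notation of Appendix B, Pinsker's inequality gives $\mathrm{TV}(P,P_T)\le\alpha/2$. A maximal coupling then turns each alternative of case (i) into clean data from $P$, and Lemma 4 gives failure. Canonne et al. (2023) separate contamination models in a related way for mean testing.

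## 4 Concluding remarks

The term $\alpha/\sqrt n$ in the beta-min condition of Tu et al. (2023) is the price of deciding every coordinate. With unequal error budgets it is replaced by (3), which is sharp in cases (i) and (ii) of Theorem 2.

Several questions remain. We do not determine the constant when $K$ stays bounded or $\alpha\to0$, and case (iii) leaves a factor $\sqrt2$. For $k>1$ our method searches exhaustively. The results are asymptotic in $\log K$, and we make no claim about performance with few machines.

## Appendix A: Proof of Theorem 1

We use two published results.

**Fact 1** (Zhu et al. 2022) *For each $\alpha<1/2$ there are a constant $C_\alpha$ and a polynomial-time algorithm with the following property. Given $\tau$ and $m$ points, of which some subset of size at least $(1-\alpha)m$ has sample covariance at most $\tau^2I$, it returns a point within $C_\alpha\tau$ of the mean of that subset.*

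The ballots use $\tau^2=C/n$ with a sufficiently large $C$.

**Fact 2** (Vapnik and Chervonenkis; see Boucheron et al. 2005, Theorem 5.1) *Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and let a class of sets have shatter function $\mathcal S$. With probability at least $1-\delta$, every set $\mathcal A$ in the class satisfies*

$$P(\mathcal A)-P_N(\mathcal A)\le2\sqrt{P(\mathcal A)\{\log\mathcal S(2N)+\log(4/\delta)\}/N}.$$

Condition on $\mathcal B$ and on the master's data, so that the normal messages are i.i.d. After discarding an event of arbitrarily small probability, we may assume that the bounds of Assumption C hold with a fixed constant. Put $\Delta=\beta^*-\widehat\beta^{(0)}$ and $\kappa_n=\sigma/(\widehat H\sqrt\rho)$, so that $\kappa_n\to\kappa$. We repeatedly use

$$K^2k\log p\le m,\qquad k\log p\le s\log p\le C\sqrt{n/m}. \tag{7}$$

### A.1 Technical lemmas

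**Lemma 1** *Outside an event of probability $O(1/n)$ determined by its design, a normal worker sends a message with $\sqrt n(Z_j-\beta^*)/\kappa_n=B_j+W_j$. Conditionally on the design, $B_j$ is fixed, $W_j$ is centered, and the following hold.*

*(a) For every unit vector $u$ with at most $2Jk$ nonzero entries, $|u^{\mathrm T}B_j|\le CK^{-1/2}$, and $u^{\mathrm T}W_j$ has sub-Gaussian norm at most $C$.*

*(b) Let $u_1,\dots,u_J$ be unit vectors with disjoint supports of size at most $k$, and let $V=(u_q^{\mathrm T}W_j)_{q\le J}$. Then $|\operatorname{Cov}V-I|_{\max}\le C/K$. Moreover, $V$ is an independent sum of a Gaussian vector and centered vectors $V_1,\dots,V_n$, each a random multiple of a fixed vector, with $\sum_i\mathbb E|V_i|_\infty^3\le C/K$.*

*Proof* Take $A=\mathbf X\Sigma^{-1}$ and $\Gamma=A^{\mathrm T}A/n+\rho^{-1}I-\Sigma^{-1}$. By Bernstein's inequality, sub-Gaussian tails and $\log n=O(\log p)$, this pair satisfies (4) with probability $1-O(1/n)$. With the same probability, the numbers $x_i=X_i^{\mathrm T}\Delta$ satisfy

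$$\max_i|x_i|\le Cr_n\sqrt{\log p},\qquad n^{-1}\sum_ix_i^2\le Cr_n^2.$$

Work on this event, with whichever solution of (4) the worker chose. Put $\xi_i=\psi(\epsilon_i+x_i)-h(x_i)$. The decomposition holds with

$$W_j=\frac{\sqrt\rho}{\sigma}\Big(\frac1{\sqrt n}\sum_iA_i\xi_i+\widehat\sigma\zeta_j\Big),$$

$$B_j=\frac{\sqrt{n\rho}}{\sigma}\Big[(H-\widehat H)\Delta+H\Big(\frac{A^{\mathrm T}\mathbf X}{n}-I\Big)\Delta+\frac1n\sum_iA_i\{h(x_i)-Hx_i\}\Big].$$

By (7), $k\gamma\le C/K$. For $u$ as in (a), it follows that

$$n^{-1}\sum_i(u^{\mathrm T}A_i)^2\le u^{\mathrm T}\Gamma u\le\rho^{-1}+2Jk\gamma\le C.$$

This gives the sub-Gaussian bound. Using Cauchy–Schwarz on the last term of $B_j$, and then (7),

$$|u^{\mathrm T}B_j|\le C\sqrt n\big(n^{-1/4}r_n+\sqrt{Jks}\,\gamma r_n+r_n^2\sqrt{\log p}\big)\le C\Big(m^{-1/4}+\sqrt{\frac{Jk}m}+\sqrt{\frac{\log p}m}\Big)\le\frac C{\sqrt K}.$$

For (b), Assumptions B and C give

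$$(\operatorname{Cov}V)_{qq'}=\rho\,u_q^{\mathrm T}\Gamma u_{q'}+O(r_n\sqrt{\log p})=\mathbb I(q=q')+O(k\gamma+r_n\sqrt{\log p}).$$

The last error is $O(1/K)$ by (7). Finally, $|u_q^{\mathrm T}A_i|\le C\sqrt{k\log p}$, so

$$\sum_i\mathbb E|V_i|_\infty^3\le C(k\log p)^{3/2}/\sqrt n\le C\sqrt{k\log p/m}\le C/K.\qquad\square$$

**Lemma 2** *Fix $c,D>0$, and let $t=\sqrt{2\log J}$ and $G\sim\mathcal N(0,I_J)$. Uniformly over $\delta\in\mathbb R^J$ with $|\delta|_2\le D$ and $\delta_1\ge c/t$,*

$$\mathbb P\Big\{G_1+\delta_1>\max_{q\ge2}(G_q+\delta_q)\Big\}\ge\frac{e^c-o(1)}{J}.$$

*Proof* By monotonicity in $\delta_1$, the probability is at least

$$\int\varphi(x-c/t)\prod_{q\ge2}\Phi(x-\delta_q)\,dx.$$

Fix $y_0>1$, and restrict the integral to those $x$ for which $y=J\{1-\Phi(x)\}$ lies in $[1/y_0,y_0]$. There $x/t\to1$ uniformly, so $\varphi(x-c/t)=\{e^c+o(1)\}\varphi(x)$. Also

$$\Big|\prod_{q\ge2}\Phi(x-\delta_q)-\Phi(x)^{J-1}\Big|\le|\delta|_1\,\varphi(x-D)\le D\sqrt J\,J^{-1+o(1)}\to0,$$

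and $\Phi(x)^{J-1}=e^{-y}+o(1)$. Changing variables, $J$ times the probability is at least $e^c\int_{1/y_0}^{y_0}e^{-y}dy-o(1)$. Now let $y_0\to\infty$. $\square$

**Lemma 3** *With probability tending to one, the following hold for all ballots and all Byzantine messages.*

*(a) A ballot is not void if all its $2J$ claims are at distance at least $\mu\sqrt k$ from $\beta^*$.*

*(b) No ballot eliminates a true claim.*

*Proof* **Accuracy of the robust mean.** Since $m=o(n)$, Lemma 1 applies to all normal workers with probability tending to one. For a fixed $u$ as in Lemma 1(a), a Chernoff bound gives

$$\sum_{j\notin\mathcal B}\{u^{\mathrm T}(B_j+W_j)\}^2\le Cm$$

with conditional probability at least $1-e^{-m}$. The $1/4$-nets of all the relevant spheres have at most $(9p)^{2Jk}=e^{o(m)}$ points in total. So the bound holds for all such $u$, with a larger constant. Fact 1 then gives a constant $D$ such that every ballot satisfies

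$$|(\widetilde\beta-\beta^*)_U|_2\le D\kappa_n/\sqrt n. \tag{8}$$

By (8), the number of the $2J$ sets $F$ with $|(\widetilde\beta-\beta^*)_F|_2>\mu\sqrt k/\log J$ is at most $C\log^2J/(nk\mu^2)=O(\log^3J)$. This is eventually less than $J$, which proves (a).

**The chance of one vote.** Fix any nonrandom $\widetilde\beta$ satisfying (8), and $J$ kept claims of a non-void ballot, of which the first is true. The vectors $u_q$ have disjoint supports. Put

$$\delta_q=\sqrt n\,u_q^{\mathrm T}(\beta^*-\widetilde\beta)/\kappa_n,\qquad t=\sqrt{2\log J}.$$

Then $|\delta|_2\le D$. The first claim is convex and contains $\beta^*$, so $u_1^{\mathrm T}(\beta^*-\widetilde\beta)$ is at least its distance from $\widetilde\beta$. Since $\log J\sim\log K$, we obtain $\delta_1\ge\{1+\varepsilon-o(1)\}c_\alpha/t$. Let

$$\mathcal A=\{z:\ u_1^{\mathrm T}(z-\widetilde\beta)>u_q^{\mathrm T}(z-\widetilde\beta)\text{ for all }q\ge2\}.$$

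We smooth this event as in Chernozhukov et al. (2013). Let $\tau=\varepsilon c_\alpha/(8t)$. Let $\chi$ be a fixed smooth nonincreasing function equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and put

$$g(x)=\chi\Big(\frac1{\log J}\log\sum_{q\ge2}e^{(x_q-x_1)(\log J)/\tau}\Big).$$

Then

$$\mathbb I\Big(x_1\ge\max_{q\ge2}x_q+2\tau\Big)\le g(x)\le\mathbb I\Big(x_1>\max_{q\ge2}x_q\Big).$$

The absolute second derivatives of $g$ sum to at most $C\tau^{-2}\log J$, and the absolute third derivatives sum to at most $C\tau^{-3}\log^2J$.

Condition on a design for which Lemma 1 holds, and let $\delta'_q=\delta_q+u_q^{\mathrm T}B_j$. Then $|\delta'-\delta|_2\le CK^{-1/2}=o(1/t)$. Replace the vectors $V_i$ one at a time by Gaussian vectors with the same covariance, using a third-order Taylor expansion. Then interpolate between the resulting Gaussian law and $\mathcal N(0,I_J)$. By Lemma 1(b),

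$$|\mathbb Eg(\delta'+V)-\mathbb Eg(\delta'+G)|\le\frac{C(\tau^{-3}\log^2J+\tau^{-2}\log J)}K\le\frac{C\log^{7/2}K}K=o(1/J).$$

Eventually $\delta_1'-2\tau\ge(1+\varepsilon/2)c_\alpha/t$. Lemma 2, averaged over the design, gives

$$\mathbb P(Z_j\in\mathcal A)\ge\{e^{(1+\varepsilon/2)c_\alpha}-o(1)\}/J, \tag{9}$$

uniformly over the choices fixed above.

**Uniform counting.** Each $\mathcal A$ is an intersection of fewer than $J$ half-spaces with $2k$-sparse normal vectors. By Sauer's lemma, the class of all such intersections has

$$\log\mathcal S(2m)\le J\log\{p^{2k}(2m+1)^{2k+1}\}\le CJk\log p.$$

Apply Fact 2 to the normal workers, with failure probability $1/p$. Simultaneously for all sets of probability at least $1/J$, the empirical frequency is at least the probability multiplied by

$$1-C\sqrt{J^2k\log p/m}\ge1-CJ/K=1-o(1).$$

This covers the data-dependent sets that actually occur. By (9), a true kept claim receives at least

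$$(1-\alpha)m\,\frac{e^{(1+\varepsilon/2)c_\alpha}-o(1)}J=\{e^{\varepsilon c_\alpha/2}-o(1)\}\frac mJ>\frac mJ$$

votes. A claim with the fewest votes has at most $m/J$, which proves (b). $\square$

### A.2 Completion of the proof

Work on the event of Lemma 3. Call a claim *wholly false* if it disagrees with $\operatorname{sign}(\beta^*)$ in all $k$ places. Such a claim is at distance at least $\mu\sqrt k$ from $\beta^*$.

Take a maximal family of surviving wholly false claims on disjoint sets. By Lemma 3(a), it has fewer than $2J$ members. The union of their sets, together with $\operatorname{sign}(\beta^*)$, satisfies Step 3. So a valid pair exists.

Now let $(\widehat\varsigma,E)$ be any valid pair. If $\widehat\varsigma$ were wrong at $k$ coordinates outside $E$, the true claim on those coordinates would have been eliminated, contrary to Lemma 3(b). Hence $\widehat S$ makes fewer than $k$ errors of the type with the smaller budget. It makes fewer than $k+2Jk\le\bar k$ errors of the other type.

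For $k=1$, each coordinate with two surviving claims has a surviving false claim. Entering the farthest surviving claim can only increase its distance from $\widetilde\beta$. So every ballot in the loop is non-void and eliminates one of the $2p$ false claims. True claims always survive, so all signs outside $E$ are correct when the loop stops. $\square$

### A.3 Initial estimates for the three losses

On half of the master's data, compute the $\ell_1$-penalized *M*-estimator with penalty $C\sqrt{\log p/n}$. The usual argument gives its rate (Bickel et al. 2009; Belloni and Chernozhukov 2011). The error lies in the cone $|\Delta|_1\le4\sqrt s|\Delta|_2$. On the part of this cone with $|\Delta|_2=r$ small, Assumptions A and B bound the population excess loss below by $cr^2$. The empirical excess loss differs from it by $O_{\mathbb P}(rr_n)+o_{\mathbb P}(r^2)$. This follows from the contraction inequality for the two Lipschitz losses, and from entrywise covariance concentration for the square loss. The penalty changes by $O(rr_n)$, so convexity gives $|\Delta|_2=O_{\mathbb P}(r_n)$.

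Let $\widehat e_i$ be the residuals on the other half. Take $\widehat\sigma^2$ to be the sample variance of $\psi(\widehat e_i)$. Take $\widehat H$ to be the average of $\{\psi(\widehat e_i+y)-\psi(\widehat e_i-y)\}/(2y)$ with $y=n^{-1/4}$. By Assumption B, their errors are $O_{\mathbb P}(r_n)$ and $O_{\mathbb P}(y+r_n^2/y+1/(y\sqrt n))=O_{\mathbb P}(n^{-1/4})$, respectively.

## Appendix B: Proof of Theorem 2

In all our attacks, the Byzantine workers follow the protocol on fabricated data. The output is therefore a fixed randomized function of the *reported data*, meaning the data on which the $m+1$ machines run. Closeness of laws is measured in total variation. Put

$$k'=\lfloor(1+\varepsilon)k\rfloor,\qquad R=\lceil10\bar k/(\varepsilon k)\rceil.$$

Then $k'\le s$ and $Rk'=O(\bar k)$.

### B.1 Technical lemmas

**Lemma 4** *Let $\mathbb Q$ be a joint law of the reported data and of $\beta^0,\dots,\beta^R\in\Theta(\mu)$. Suppose the support of $\beta^q$ arises from that of $\beta^0$ by adding a set $T_q$ if $a>b$, or by removing it if $a<b$, where $T_1,\dots,T_R$ are disjoint and have size $k'$. Suppose also that, uniformly in $q\ge0$, the law of $\beta^q$ and the data is within $o(1)$ of one generated by a prior on $\beta^*$ and an attack. Then the worst-case success probability of every protocol is at most $0.55+o(1)$.*

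*Proof* Suppose $\widehat S$ succeeds for both $\beta^0$ and $\beta^q$. Relative to $\beta^0$, it then makes at least $k'-k+1>\varepsilon k$ errors inside $T_q$, all of the type with budget $\bar k$. This can happen for at most $\bar k/(\varepsilon k)\le R/10$ indices $q$. Hence

$$\mathbb I(\text{success for }\beta^0)+\frac1R\sum_{q=1}^R\mathbb I(\text{success for }\beta^q)\le1.1.$$

Take expectations under $\mathbb Q$. $\square$

Fix $\alpha'\in(0,\alpha)$. For laws $P',Q$ of one machine's data, say that $Q$ *covers* $P'$ if $\int\{(1-\alpha')dP'-dQ\}_+=O(1/n)$.

**Lemma 5** *If $Q$ covers $P'$ and the normal workers' data are i.i.d. from $P'$, some attack brings the workers' reported data within $o(1)$ of $Q^{\otimes m}$.*

*Proof* Let $Q'$ be the probability measure proportional to $\{Q-(1-\alpha')P'\}_+$. Then $(1-\alpha')P'+\alpha'Q'$ is within $O(1/n)$ of $Q$. Make each worker Byzantine independently with probability $\alpha'$, and give it data from $Q'$. Abandon the attack if more than $\alpha m$ workers are chosen, which has probability $o(1)$. The total error is $O(m/n)+o(1)=o(1)$. $\square$

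The next lemma is a second-moment bound of the kind used in sparse detection (Ingster and Suslina 2003).

**Lemma 6** *Let $g_{j,l}$ be independent standard normal variables, where $j\le N$ and $l$ ranges over $k'$ groups of size $w$. Let $T$ contain one uniformly chosen element of each group, and put $G_{j,T}=\sum_{l\in T}g_{j,l}/\sqrt{k'}$. If $\phi\ge0$ has mean $1$ and variance $v$ under $\mathcal N(0,1)$, then*

$$\mathbb E\Big\{\mathbb E_T\prod_{j\le N}\phi(G_{j,T})\Big\}^2\le\exp\big(k'e^{Nv/k'}/w\big).$$

*Proof* Let $T'$ be an independent copy of $T$. The variables $G_{j,T}$ and $G_{j,T'}$ have correlation $|T\cap T'|/k'$. Expanding $\phi$ in Hermite polynomials gives $\mathbb E\phi(G_{j,T})\phi(G_{j,T'})\le1+v|T\cap T'|/k'$. The left side is thus at most $\mathbb E\exp(Nv|T\cap T'|/k')$. Finally, $|T\cap T'|$ is binomial with parameters $k'$ and $1/w$. $\square$

### B.2 Likelihood ratios

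In case (iii), redefine $K$ as $\min\{\bar k/k,\ m/(k\log p)\}$, which is at most the square of its former value. Since $\Theta(\mu)$ grows as $\mu$ decreases, in all cases we may take

$$\mu=(1-\varepsilon)\kappa c_\alpha/\sqrt{2nk\log K}.$$

Define

$$\nu=\frac{(1-\varepsilon/3)c_\alpha}{\sqrt{2\log K}},\qquad t=(1+\varepsilon/6)\sqrt{2\log K}.$$

Then $\nu t\le(1-\varepsilon/6)c_\alpha$. We can therefore fix constants $0<\eta<\alpha'<\alpha$ with

$$(1-\alpha')e^{\nu t+\eta}\le1-\eta. \tag{10}$$

For $G\sim\mathcal N(0,1)$ and $0\le y\le t$,

$$\mathbb E\{e^{y(G-t)}\mathbb I(G>t)\}=e^{-t^2/2}\int_0^\infty e^{(y-t)x}\varphi(x)\,dx\le K^{-1-\varepsilon/3}. \tag{11}$$

Fix a reference vector $\theta$ and a sign $\omega\in\{-1,1\}$. For $|T|=k'$, let $P$ and $P_T$ be the laws of one machine's data under $\theta$ and $\theta+\omega\mu\mathbf 1_T$. Put $\delta=\mu\sqrt{\rho k'}$ and

$$e_i=Y_i-X_i^{\mathrm T}\theta,\quad U_i=\frac{\omega X_i^{\mathrm T}\mathbf 1_T}{\sqrt{\rho k'}},\quad g_l=\frac{\omega\sum_iX_{il}\psi(e_i)}{\sqrt\rho\,|\psi(e)|_2},\quad G_T=\frac1{\sqrt{k'}}\sum_{l\in T}g_l.$$

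Under $P$, the $g_l$ are independent standard normal variables given $e$. Under $P_T$, the same holds for $(g_l)_{l\notin T}$ given $e$ and the design columns in $T$. The likelihood ratio $L_T=dP_T/dP$ satisfies

$$\log L_T=\delta|\psi(e)|_2G_T-\sum_iD_i,\qquad D_i=\mathcal L(e_i-\delta U_i)-\mathcal L(e_i)+\delta U_i\psi(e_i)\ge0. \tag{12}$$

Let $\mathcal E=\{\delta|\psi(e)|_2\le\nu\}$. We have

$$\delta\sigma\sqrt n=\mu\sqrt{nk'}/\kappa\le(1-\varepsilon/2)c_\alpha/\sqrt{2\log K}.$$

Under both laws, $\mathbb E\psi(e_i)^2\to\sigma^2$ and $\mathbb E\psi(e_i)^4$ is bounded. Chebyshev's inequality and (12) give

$$P(\mathcal E^c)+P_T(\mathcal E^c)=O(1/n),\qquad L_T\le e^{\nu\max(G_T,0)}\ \text{ on }\mathcal E. \tag{13}$$

For the square and Huber losses, $D_i\le\delta^2U_i^2/2$. For the absolute loss, $D_i\le2\delta|U_i|\mathbb I(|e_i|\le\delta|U_i|)$. In each case $\mathbb E_PD_i^r\le C\delta^{r+1}$ for $r=1,2,4$. So under $P$, the sum $\sum_iD_i$ has mean $O(n\delta^2)=o(1)$ and fourth central moment $O(n\delta^5+n^2\delta^6)=O(1/n)$. Hence

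$$P\Big(\sum_iD_i>\eta\Big)=O(1/n),\qquad \mathrm{KL}(P\|P_T)=O(n\delta^2)=o(1). \tag{14}$$

By the second bound, changing the master's law between $P$ and $P_T$ costs $o(1)$. It remains to treat the workers. We give one construction for each possible value of $K$.

### B.3 The envelope attack: $K=\bar k/k$

If $a>b$, take $\theta=0$ and $\omega=1$. If $a<b$, take $\theta=\mu\mathbf 1_{\{1,\dots,s\}}$ and $\omega=-1$. In all three cases of the theorem $\bar k=o(d)$, so we can fix disjoint sets $T_1,\dots,T_R\subseteq\{1,\dots,d\}$ of size $k'$. Put $\beta^0=\theta$, $\beta^q=\theta+\omega\mu\mathbf 1_{T_q}$ and $G_q=G_{T_q}$. Define

$$dQ=z^{-1}\exp\{\nu\max(0,G_1,\dots,G_R)\}\,dP,$$

where $z$ is the normalizing constant. By (11) and $R=O(K)$,

$$z\le e^{\nu t}(1+RK^{-1-\varepsilon/3})=e^{\nu t}\{1+o(1)\}.$$

Thus $(1-\alpha')z\le1$ eventually, by (10). By (13), $Q$ covers $P$ and every $P_{T_q}$. Lemma 5 shows that the data law $P\otimes Q^{\otimes m}$ satisfies the conditions of Lemma 4. This proves case (i), and cases (ii) and (iii) whenever $K=\bar k/k$.

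### B.4 The decoy attack: case (ii) with $K^2=m/(k\log p)$

Keep $\theta$, $\omega$ and the definitions of $\beta^q$ and $G_q$, but make the sets random. Take $Rk'$ disjoint groups of size $w=\lfloor d/(Rk')\rfloor$ in $\{1,\dots,d\}$. Assign $k'$ groups to each $q$, and let $T_q$ contain one uniform element from each of its groups, independently.

Set $\phi(x)=\eta^{-1}e^{\nu(x-t)}$ for $x>t$. For $x\le t$, let $\phi$ be the constant that makes $\mathbb E\phi(G)=1$. By (11), this constant eventually lies in $(0,1)$, and

$$v=\operatorname{Var}\phi(G)\le\eta^{-2}K^{-1-\varepsilon/3}.$$

Under $\mathbb Q$, given the sets, let the master have law $P$ and the workers be i.i.d. with law

$$dQ=\Big\{1-\eta+\eta\prod_{q=1}^R\phi(G_q)\Big\}dP.$$

Since $\eta<\alpha'$, $Q$ covers $P$. This handles $q=0$. By symmetry, it remains to handle $q=1$. Consider the probability measure

$$d\widetilde P=\Big\{\mathbb I(G_1\le t)+\mathbb I(G_1>t)\prod_{q\ge2}\phi(G_q)\Big\}dP_{T_1}.$$

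**Step 1: $Q$ covers $\widetilde P$.** On $\mathcal E$, (10) and (13) give

$$(1-\alpha')L_{T_1}\le\begin{cases}1-\eta,&G_1\le t,\\ e^{\nu(G_1-t)}=\eta\phi(G_1),&G_1>t.\end{cases}$$

So $(1-\alpha')\widetilde P\le Q$ on $\mathcal E$. Also, $\widetilde P(\mathcal E^c)=P_{T_1}(\mathcal E^c)=O(1/n)$.

**Step 2: the true data already contain suitable decoys.** Fix $T_1$ and any set of normal workers. We show that i.i.d. data from $P_{T_1}$ on these workers are within $o(1)$ of the mixture, over $T_2,\dots,T_R$, of i.i.d. data from $\widetilde P$.

Condition on each normal worker's vector $e$ and design columns in $T_1$. These have the same law in both models, and they determine the set $\mathcal W$ of normal workers with $G_1>t$. By (11), (13) and $e^{\nu t}\le2$,

$$\mathbb E|\mathcal W|\le2mK^{-1-\varepsilon/3}+O(m/n).$$

Thus $|\mathcal W|\le m/K$ with probability $1-o(1)$. On that event,

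$$|\mathcal W|v/k'\le CK^{-\varepsilon/3}\log p=o(\log d).$$

The conditional likelihood ratio of the mixture is

$$\prod_{q\ge2}\mathbb E_{T_q}\prod_{j\in\mathcal W}\phi(G_{j,T_q}),$$

where $G_{j,T}$ is the value of $G_T$ on worker $j$. Its $R-1$ factors are independent and have mean one. By Lemma 6, its second moment is at most

$$\exp(Rk'd^{o(1)}/w)\le\exp(C\bar k^2d^{-1+o(1)})=1+o(1).$$

This proves the assertion.

**Step 3: the attack.** Draw $T_1$ from its prior, let $\beta^*=\beta^1$, and choose $\mathcal B$ as in Lemma 5. The attacker reads the normal workers' data and draws $T_2,\dots,T_R$ from their conditional law in the mixture of Step 2. It then fabricates data as in Lemma 5 for the pair $(\widetilde P,Q)$.

If the normal data came from the mixture, Step 1 and Lemma 5 would put the joint law of $T_1$ and the reported data within $o(1)$ of $\mathbb Q$. By Step 2, using the true normal data changes this law by $o(1)$. Lemma 4 completes case (ii).

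### B.5 The truncation attack: case (iii) with $K=m/(k\log p)$

Choose random sets $T_q$ as in B.4, now inside $\{1,\dots,p\}$ with $w=\lfloor p/(Rk')\rfloor$. Let

$$\beta^0=\mu\mathbf 1_{T_1\cup\dots\cup T_R},\qquad\beta^q=\beta^0-\mu\mathbf 1_{T_q}.$$

These vectors lie in $\Theta(\mu)$ because $Rk'=o(s)$. Under $\mathbb Q$, let all machines have uncorrupted data from $\beta^0$. The case $q=0$ is immediate.

For $q=1$, condition on $T_2,\dots,T_R$, and use B.2 with $\theta=\beta^1$ and $\omega=1$. The true law is now $P$ and the target law is $P_{T_1}$. Let

$$\phi(x)=\mathbb I(x>-t)/\Phi(t),\qquad d\widetilde P=\phi(G_{T_1})\,dP.$$

On $\mathcal E\cap\{\sum_iD_i\le\eta\}\cap\{G_{T_1}>-t\}$, (10) and (12) eventually give

$$L_{T_1}\ge e^{-\nu t-\eta}\ge\frac{1-\alpha'}{1-\eta}\ge\frac{1-\alpha'}{\Phi(t)}.$$

By (13) and (14), $P_{T_1}$ therefore covers $\widetilde P$.

The variance of $\phi$ is $v\le2K^{-1-\varepsilon/3}$, so $mv/k'=o(\log p)$. Consider the mixture over $T_1$ of i.i.d. data from $\widetilde P$. By Lemma 6, its likelihood ratio with respect to i.i.d. data from $P$ has second moment at most $\exp(C\bar k^2p^{-1+o(1)})=1+o(1)$.

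As in Step 3 of B.4, the attacker draws $T_1$ from its conditional law in this mixture, and applies Lemma 5 to $(\widetilde P,P_{T_1})$. The joint law of $\beta^1$ and the reported data is then within $o(1)$ of $\mathbb Q$. The other indices are symmetric, and Lemma 4 completes the proof. $\square$

## References

Abraham, K., Castillo, I., & Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *The Annals of Statistics, 52*(4).

Bao, Y., Liu, W., Mao, X., & Xiong, W. (2022). Byzantine-tolerant distributed multiclass sparse linear discriminant analysis. In *Uncertainty in Artificial Intelligence*, PMLR 180, 129–138.

Belloni, A., & Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics, 39*(1), 82–130.

Bickel, P. J., Ritov, Y., & Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics, 37*(4), 1705–1732.

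Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics, 9*, 323–375.

Butucea, C., Ndaoud, M., Stepanova, N. A., & Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics, 46*(5), 1837–1875.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A., & Narayanan, S. (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In *IEEE Symposium on Foundations of Computer Science*.

Chen, M., Gao, C., & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics, 46*(5), 1932–1960.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics, 41*(6), 2786–2819.

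Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer.

Javanmard, A., & Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research, 15*, 2869–2909.

Lamport, L., Shostak, R., & Pease, M. (1982). The Byzantine generals problem. *ACM Transactions on Programming Languages and Systems, 4*(3), 382–401.

Luo, Y., & Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

Ndaoud, M., & Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory, 66*(4), 2517–2532.

Song, Q., & Cheng, G. (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.

Tu, J., Liu, W., & Mao, X. (2023). Byzantine-robust distributed sparse learning for *M*-estimation. *Machine Learning, 112*, 3773–3804.

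Wang, Y., Zhang, L., & Li, K. (2026). Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283.

Wu, X., Liang, R., & Shi, J. Q. (2026). Byzantine-robust sparse regression with missing covariates. arXiv:2610.35321.

Yin, D., Chen, Y., Ramchandran, K., & Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. In *International Conference on Machine Learning*, PMLR 80, 5650–5659.

Zhu, B., Jiao, J., & Steinhardt, J. (2022). Robust estimation via generalized quasi-gradients. *Information and Inference, 11*(2), 581–636.
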